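# Push Scheduling for Personalized PageRank: Near-Optimal on Weighted Undirected Graphs, Conditionally Hard on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Push algorithms approximate Personalized PageRank (PPR) by moving probability mass along edges. The EdgePush algorithm of Wang et al. treats each directed edge separately and leaves the order of the pushes open. We ask how close an algorithm can come to the shortest sequence of edge pushes for its input, chosen with full knowledge of the graph. A push may move any part of the mass waiting on its edge.

For weighted undirected graphs we give a deterministic local rule, AgePush. If some schedule reaches $\ell_1$-error $\varepsilon/2$ with $T$ pushes, then AgePush reaches error $\varepsilon$ with $O(T\log^4(2WT/\varepsilon))$ pushes. Here $W$ is the ratio of the largest to the smallest edge weight. The bound holds for every source and every teleport probability. In contrast, LocalPush, EdgePush with its $\ell_1$ thresholds, and the greedy largest-residue rule can need $\tilde\Omega(T^2)$ pushes. The analysis rests on a square-root law that every schedule on an undirected graph obeys.

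For directed graphs with $m$ arcs, we show that no deterministic polynomial-time scheduler achieves ratio $2^{(\log m)^{1-\gamma}}$ for any fixed $\gamma\in(0,1)$, even with any constant-factor slack in the error. This assumes the Unique Games Conjecture and that NP is not contained in quasi-polynomial time.

## 1 Introduction

Start a random walk at a node $s$ of a weighted graph, and stop it with probability $\alpha$ before each step. The distribution $\pi$ of its last node is the PPR vector of $s$. A standard way to approximate $\pi$ locally is to push probability mass outward from $s$. LocalPush [1] sends mass from a node to all its neighbors at once. Wang, Wei, Gan, Yuan, Du and Wen [2] observed that this is wasteful when the weights are unbalanced. Their algorithm, EdgePush, pushes one directed edge at a time. For $\ell_1$-error it gives an edge of weight $A_e$ a threshold proportional to $\sqrt{A_e}$.

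They motivate EdgePush by exhibiting the best push strategy on one small graph. Their thresholds, however, minimize an upper bound averaged over a random source, and any eligible edge may be pushed next. This leaves the general question open: *what is the best push strategy for a given query, and can an algorithm match it?*

**The limitation of existing rules.** Suppose most of the mass crosses a wide region quickly, while one percent enters a region where it circulates for a long time. Crossing the wide region needs a small threshold. That threshold then forces repeated work in the slow region, which a good schedule would ignore. If the two regions have the same edge weights, thresholds based on weight cannot separate them. The number of times an edge has already been pushed can.

**Our contributions.** Let $\mathrm{OPT}(\varepsilon)$ be the least number of edge pushes that reach $\ell_1$-error $\varepsilon$ on the given input.

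- **A near-optimal rule.** AgePush raises the threshold of an edge each time it pushes that edge. On every weighted undirected graph it reaches error $\varepsilon$ within a polylogarithmic factor of $\mathrm{OPT}(\varepsilon/2)$ (Theorem 2). A similar guarantee holds for prescribed termination thresholds, with a factor 2 of slack in the thresholds (Theorem 3).
- **A square-root law.** If a schedule on an undirected graph sends total mass $Q_e$ along each directed edge $e$, then its length is at least $(\sum_e\sqrt{Q_e})^2$, up to logarithmic factors (Theorem 1). This determines the optimum at constant error, up to these factors and a small slack in the error (Corollary 1).
- **A quadratic separation.** On some graphs, with small $\alpha$, the standard rules need nearly the square of the optimum (Theorem 4).
- **Hardness for directed graphs.** Under the two assumptions in the abstract, no efficient scheduler achieves a polylogarithmic ratio, even if it reads the whole graph (Theorem 5).

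| Graphs | Scheduler | Pushes for error $\varepsilon$, where $T=\mathrm{OPT}(\varepsilon/2)$ |
|---|---|---|
| Undirected | LocalPush, EdgePush with $\ell_1$ thresholds, greedy | $\tilde\Omega(T^2)$ on some inputs |
| Undirected | AgePush | $O(T\log^4(2WT/\varepsilon))$ on all inputs |
| Directed | Any deterministic polynomial-time scheduler | More than $T\cdot 2^{(\log m)^{1-\gamma}}$ on some inputs (conditional) |

All comparisons are with push schedules. They do not cover methods that use linear solvers, momentum or sampling.

## 2 Preliminaries

**Notation.** Graphs are finite and have no loops. An undirected edge gives two arcs $\langle u,v\rangle$ and $\langle v,u\rangle$ of the same weight $A_{uv}>0$. Let $W=A_{\max}/A_{\min}$. We assume that $d(u)=\sum_vA_{uv}$ is positive for every node. The walk leaves $u$ along $\langle u,v\rangle$ with probability $A_{uv}/d(u)$. For $\alpha\in(0,1)$, put $D_u=d(u)/(1-\alpha)$. We write $x_+=\max\{x,0\}$. Maxima and inequalities of vectors are entrywise.

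**Edge pushes.** As in [2], a state is a vector $Q\ge0$ that records the mass sent along each arc. The node incomes and arc residues are

$$q(u)=\mathbf 1[u=s]+\sum_wQ_{wu},\qquad R_{uv}(Q)=\frac{A_{uv}\,q(u)}{D_u}-Q_{uv}. \tag{1}$$

The estimate of $\pi$ is $\alpha q$. A state is *feasible* if $R(Q)\ge0$. A *push* on $e$ increases $Q_e$ by a positive amount that is at most $R_e$. It is *full* if the amount equals $R_e$. A *schedule* is a sequence of pushes, and it starts at $Q=0$ unless we say otherwise. A node push of LocalPush consists of full pushes on all arcs leaving the node.

We can write (1) as $R(Q)=R(0)+SQ-Q$, where $S\ge0$ has zero diagonal and column sums $1-\alpha$. Thus, for any real vectors,

$$Q\le Q'\ \text{ and }\ Q_e=Q'_e\quad\Longrightarrow\quad R_e(Q)\le R_e(Q'). \tag{2}$$

In particular, the maximum of two feasible states is feasible. Also, a sequence of feasible states in which each step raises at most one coordinate is a schedule, once repeated states are deleted.

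**Problem definition.** Put $\mathrm{err}(Q)=\|\pi-\alpha q\|_1$. Then $\mathrm{OPT}(\varepsilon)$ is the minimum length of a schedule with error at most $\varepsilon$. For positive thresholds $\theta=(\theta_e)$, let $\mathrm{OPT}_\theta$ be the minimum length of a schedule that ends with $R\le\theta$.

**Lemma 1.** *The following hold on directed and undirected graphs, for feasible $Q$ and $Q^*$.*

*(a) $\mathrm{err}(Q)=\sum_eR_e(Q)=1-\alpha-\alpha\|Q\|_1$.*

*(b) $\mathrm{err}(Q)\le\mathrm{err}(Q^*)+\sum_{e:\,Q_e<Q^*_e}\min\{R_e(Q),Q^*_e\}$.*

*(c) Let $\omega$ be a sequence of arcs. The error after full pushes along $\omega$ is the probability that the arc sequence of the stopped walk is not a subsequence of $\omega$. Partial pushes along $\omega$ do not give a smaller error.*

All proofs are in Appendix A.

## 3 Related Work

**Push rules.** Andersen, Chung and Lang [1] analyze LocalPush for an arbitrary order. Their push leaves a constant fraction of the residue behind, as ours does. Wu et al. [3] study first-in-first-out order and decreasing thresholds. Part (a) of Lemma 1 and the two-level queue in Section 4 come from [2]. Square-root allocation is also classical in broadcast scheduling [4]. The PPR bounds in [1–3] are not comparisons with the best schedule for the input.

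**Lower bounds for moving mass.** Paterson et al. [5] prove a cubic lower bound for spreading mass on a line, using a quadratic potential and Cauchy–Schwarz. Florescu, Peres and Rácz [6] show that moving constant mass to distance $n$ in $\mathbb Z^d$ takes $\Theta(n^{d+2})$ node topplings, and they treat several other graph families. These are the closest predecessors of Theorem 1, and we borrow their energy method. We localize it to level sets of an arbitrary weighted graph and extend it to single arcs. Our energy is the quadratic from the variational view of push [7].

**Other PPR algorithms.** On unweighted undirected graphs, the guarantee of [1] with threshold $r$ can be reached in $\tilde O(1/(r\sqrt\alpha))$ time [8, 9]. With idealized linear solves, $r^{-1-o(1)}$ time suffices [10]. These algorithms are not push schedules. Bertram et al. [11] study instance optimality for a different task, single-pair estimation.

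**Hardness.** Our reduction starts from the hardness of Maximum Acyclic Subgraph [12]. Jiang and Li [13] amplify hardness for shortest common supersequences by taking products. Here the strings must be generated by a walk with no memory beyond its current node, and failure probabilities must be controlled across the levels of the product.

## 4 The AgePush Algorithm

The algorithm works in rounds $j=1,2,\dots$. For $\ell_1$ queries it takes $\theta=0$, and otherwise $\theta$ is the vector of prescribed thresholds. The *excess* of an arc in round $j$ is

$$X_e=(R_e-c_j\theta_e)_+,\qquad c_j=\frac32-\frac1{2j+2}.$$

For $\ell_1$ queries the excess is simply the residue. A counter $N_e$ records the pushes on $e$ in the current round.

```
Algorithm 1: AgePush(s, α, θ, ε)
  Q ← 0;  j ← 0
  while Σ_e X_e > ε:
      j ← j + 1;  τ ← 2^(−j);  all counters N_e ← 0
      while some arc e has X_e ≥ 2τ(N_e + 1):
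          Q_e ← Q_e + X_e/2;  N_e ← N_e + 1
  return αq
```

**Lemma 2.** *A round with any parameter $\tau>0$ terminates. At its end, every arc satisfies $\tau N_e\le X_e<2\tau(N_e+1)$, and the round has sent at least $\tau N_e^2/2$ along $e$. In particular, the round makes at most $\sum_eX_e/\tau$ pushes.*

**Maintaining the eligible arcs.** An arc $e=\langle u,v\rangle$ is eligible exactly when its key

$$\big(Q_e+c_j\theta_e+2\tau(N_e+1)\big)/A_e$$

is at most $q(u)/D_u$. Each reached node keeps a heap of keys, and a list holds the nodes whose minimum key is eligible. We always push a minimum-key arc of a listed node, and we rebuild the heaps between rounds.

For $\theta=0$, we assume adjacency lists sorted by decreasing weight. A heap then needs only the arcs already pushed and the next arc in the list. The error is maintained by Lemma 1(a). For $\theta>0$, we assume lists sorted by $\theta_e/A_e$, and an arc enters its heap when $R_e$ first exceeds $\theta_e$. Running times below also assume stored degrees and unit-cost arithmetic.

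## 5 Theoretical Analysis

Graphs in this section are undirected. For $T\ge1$, define

$$\Lambda(T)=2+32\,(1+\lfloor\log_2T\rfloor)^2\,\lceil\log_2(WT^2)\rceil .$$

### 5.1 The Square-Root Law

**Theorem 1.** *Consider a schedule of at most $T$ pushes from a feasible state $Q^0$ to $Q^0+y$. Let $F$ be the set of pushed arcs, let $n_e$ be the number of pushes on $e$, and let $\rho\ge\sum_{e\in F}R_e(Q^0)$. Then*

$$\sum_{e\in F}\frac{y_e}{n_e}\le\Lambda(T)\,\rho,\qquad\text{and hence}\qquad\sum_e\sqrt{y_e}\le\sqrt{\Lambda(T)\,T\rho}.$$

The first inequality says that the average push sizes of all arcs add up to little more than the available mass. No schedule can keep the mass concentrated while moving it over many arcs.

Let $H(\varepsilon)$ be the minimum of $(\sum_e\sqrt{Q_e})^2$ over feasible states with error at most $\varepsilon$. This quantity does not refer to any order of pushes.

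**Corollary 1.** *If $T=\mathrm{OPT}(\varepsilon)\ge1$, then $T\ge H(\varepsilon)/\Lambda(T)$. For every $\delta>0$, $\mathrm{OPT}(\varepsilon+\delta)\le18H(\varepsilon)/\delta^2$.*

For a degree-distributed source, the expected total flow on $e$ is $Q_e=(1-\alpha)A_e/(\alpha\|A\|_1)$. With these values, $(\sum_e\sqrt{Q_e})^2/\varepsilon$ is the $\ell_1$ bound of [2]. So the square roots in that bound reflect a constraint on all schedules. To obtain the optimum, they must be applied to the flow that the particular query needs.

### 5.2 Comparison to the Best Schedule

If the optimum in either theorem below is zero, AgePush makes no push. We therefore assume $T\ge1$ and write $\Lambda=\Lambda(T)$.

**Theorem 2 ($\ell_1$-error).** *Let $\varepsilon,\delta\in(0,1)$ and $T=\mathrm{OPT}((1-\delta)\varepsilon)$. With $\theta=0$, AgePush reaches error at most $\varepsilon$ within*

$$B=O\!\left(\Lambda T\left(\frac1\delta+\log\frac{\Lambda T}{\varepsilon}\right)\right)$$

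*pushes and $O(B\log B)$ time. It is not given $T$, $W$ or $\delta$.*

**Theorem 3 (prescribed thresholds).** *Let $\theta>0$, $T=\mathrm{OPT}_\theta$ and $\theta_{\min}=\min\{1,\min_e\theta_e\}$. With $\varepsilon=\theta_{\min}/2$, AgePush reaches $R\le2\theta$ within*

$$B=O\big(\Lambda T\log^3(\Lambda T/\theta_{\min})\big)$$

*pushes and $O(B\log B)$ time.*

If $\sum_uR_{uv}\le r\,d(v)$ for all $v$, the normalized additive error $\max_v|\pi(v)-\alpha q(v)|/d(v)$ is at most $r$ [2, Appendix]. Thus, with the thresholds that [2] prescribes for error $r_{\max}$, Theorem 3 gives error $2r_{\max}$. The benchmark in this case is the best schedule that meets those thresholds.

### 5.3 Comparison to Existing Rules

Call a run *weight-uniform* if it has the following property. Whenever it pushes an arc of weight $w$ and residue $r$, there is some moment of the run at which all arcs of weight $w$ have residue at most $r$.

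LocalPush is weight-uniform in every order, and so is EdgePush with thresholds that depend only on weight. In both cases the final moment works. A greedy rule that maximizes $R_e/\phi(A_e)$, for any positive function $\phi$, is also weight-uniform, using the moment before the push.

**Theorem 4.** *For infinitely many $K$, there is an undirected input with $O(K)$ edges, $W=K^3$ and $\alpha=1/K$ on which $\mathrm{OPT}(1/50)=O(K)$, while every weight-uniform run with error at most $1/2$ makes $\Omega(K^2/\log^3K)$ pushes.*

On this input, AgePush reaches error $1/2$ with $O(K\log^4K)$ pushes.

## 6 Directed Graphs

The square-root law fails on a directed path, where each arc is pushed once and the mass stays together. One might hope that a different rule works on directed graphs. The next theorem gives a conditional negative answer.

**Theorem 5.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. Fix $\varepsilon\in(0,1/3]$ and $\gamma\in(0,1)$. No deterministic algorithm, running in time polynomial in the input length and $\mathrm{OPT}(\varepsilon)$, finds on every weighted directed graph with $m$ arcs a schedule with error at most $1/3$ and length at most*

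$$2^{(\log m)^{1-\gamma}}\cdot\mathrm{OPT}(\varepsilon).$$

*This holds even when $W$ and $1/\alpha$ are bounded by a polynomial in $m$.*

The proof replaces each vertex of a hard ordering instance by a smaller scheduling instance. Each such level multiplies the gap by a constant greater than one. It also multiplies the failure probability of the good schedule by a constant. After $k$ levels, $O(k)$ repetitions of the schedule restore the failure probability, while the gap has grown exponentially in $k$. This net gain can be iterated.

## 7 Conclusion

On weighted undirected graphs, one counter per arc is enough to match the best push schedule, up to polylogarithmic factors and a constant slack in the error. On directed graphs, the same goal is intractable under the assumptions of Theorem 5. We have not determined the best power of the logarithm, or whether another rule can avoid the dependence on $W$.

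## A Proofs

### A.1 Proof of Lemma 1

(a) Let $P$ be the column-stochastic transition matrix. Feasibility gives $q\le e_s+(1-\alpha)Pq$, and iterating gives $\alpha q\le\pi$. Hence $\mathrm{err}(Q)=1-\alpha(1+\|Q\|_1)$. Summing (1) over all arcs gives the same value.

(b) Put $z=(Q^*-Q)_+$. If $z_e>0$, feasibility of $Q^*$ gives

$$z_e\le R_e(Q)+(S(Q^*-Q))_e\le R_e(Q)+(Sz)_e .$$

Also $z_e\le Q^*_e$, so $z_e\le\min\{R_e(Q),Q^*_e\}+(Sz)_e$. Summing shows that $\alpha\|z\|_1$ is at most the sum in (b). By (a), $\mathrm{err}(Q)-\mathrm{err}(Q^*)\le\alpha\|z\|_1$.

(c) Let a token follow the stopped walk, waiting at each arc until that arc is next read from $\omega$. By induction on the full pushes, $R_e$ is the probability that the token is waiting at $e$. The token finishes exactly when its walk is a subsequence of $\omega$, so (a) gives the first claim.

A full push sets $Q_e$ to $(R(0)+SQ)_e$, which is monotone in $Q$. By induction, full pushes produce a state at least as large as partial pushes do. The second claim follows from (a). ∎

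### A.2 Proof of Lemma 2

The $k$-th push on $e$ in the round sends at least $\tau k$ and leaves excess at least $\tau k$. Only pushes on $e$ can lower $X_e$ during the round. Hence $\tau N_e\le X_e$ throughout. Since $\sum_eX_e\le1$, the round terminates. The upper bound on $X_e$ is the stopping condition, and the total sent along $e$ is at least $\tau(1+\dots+N_e)$. ∎

### A.3 Proof of Theorem 1

Since $\Lambda$ is nondecreasing, we may assume there are exactly $T\ge1$ pushes. Then $\rho>0$.

**Step 1: potentials.** Let $y(t)$ be the mass sent in the first $t$ pushes. Put $r_e=R_e(Q^0)$ for $e\in F$ and $r_e=0$ otherwise. Define

$$g_v=\sum_ur_{uv},\qquad x_v(t)=\frac1{D_v}\sum_uy_{uv}(t),\qquad z_e(t)=\frac{(y_e(t)-r_e)_+}{A_e}.$$

Then $\|g\|_1\le\rho$, and $x$ and $z$ are nondecreasing in $t$. Feasibility gives $y_{uv}(t)\le r_{uv}+A_{uv}x_u(t)$. Therefore, at all times,

$$0\le z_{uv}\le x_u,\qquad D_vx_v\le g_v+\sum_uA_{uv}z_{uv}. \tag{3}$$

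Only a push on $\langle u,v\rangle$ changes $z_{uv}$, and that push does not change $x_u$.

**Step 2: truncation.** Fix $\lambda>0$ and put

$$b=(x(T)-\lambda)_+,\qquad\tilde x(t)=\max\{x(t),b\},\qquad\tilde z_{uv}(t)=\max\{z_{uv}(t),b_u\}.$$

The pair $(\tilde x,\tilde z)$ also satisfies (3). The only case to check is $\tilde x_v=b_v>0$. By symmetry of the weights, $D_v\ge\sum_uA_{uv}$. So (3) at time $T$ gives

$$D_vb_v\le g_v+\sum_uA_{uv}(x_u(T)-\lambda)\le g_v+\sum_uA_{uv}\tilde z_{uv}(t).$$

The total increase of $\tilde x$ is $w=\min\{x(T),\lambda\}$.

**Step 3: energy.** Let $L=\mathrm{diag}(D)-A$ and $\Phi(x)=g^\top x-\frac12x^\top Lx$. The matrix $L$ is symmetric, and for every vector $\Delta$,

$$\Delta^\top L\Delta\ge\tfrac12\sum_{\langle u,v\rangle}A_{uv}(\Delta_u-\Delta_v)^2.$$

By (3), the gradient $\mu(t)=g-L\tilde x(t)$ satisfies

$$\mu_v(t)\ge\sum_uA_{uv}\big(\tilde x_u(t)-\tilde z_{uv}(t)\big), \tag{4}$$

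and every term on the right is nonnegative.

For an interval of steps $I=\{t_1+1,\dots,t_2\}$, put $\Delta^I=\tilde x(t_2)-\tilde x(t_1)\ge0$ and

$$E(I)=\Phi(\tilde x(t_2))-\Phi(\tilde x(t_1))=\mu(t_2)^\top\Delta^I+\tfrac12(\Delta^I)^\top L\Delta^I .$$

Call an arc *idle in $I$* if it is not pushed during $I$. An idle arc $\langle u,v\rangle$ has $\tilde z_{uv}(t_2)=\tilde z_{uv}(t_1)\le\tilde x_u(t_1)$. Its term in (4) at time $t_2$ is therefore at least $A_{uv}\Delta^I_u$. It follows that

$$E(I)\ge\sum_{\langle u,v\rangle\text{ idle}}A_{uv}\Big(\Delta^I_u\Delta^I_v+\tfrac14(\Delta^I_u-\Delta^I_v)^2\Big)\ge\frac14\sum_{\langle u,v\rangle\text{ idle}}A_{uv}(\Delta^I_u)^2. \tag{5}$$

Thus $E$ is nonnegative, and it is additive over adjacent intervals. Since $\mu(0)\ge0$ and $\mathbf 1^\top Lb\ge0$, its total is

$$E(\{1,\dots,T\})=\mu(0)^\top w-\tfrac12w^\top Lw\le\lambda\,\mathbf 1^\top(g-Lb)\le\lambda\rho. \tag{6}$$

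**Step 4: common intervals.** Different arcs are idle at different times. We handle this with the dyadic decomposition used in the Rademacher–Menshov inequality.

Let $h=1+\lfloor\log_2T\rfloor$. The dyadic intervals contained in $\{1,\dots,T\}$ have $h$ possible lengths, and those of one length are disjoint. By (6), their energies sum to at most $h\lambda\rho$.

Fix $e=\langle u,v\rangle\in F$. The steps that do not push $e$ form at most $n_e+1\le2n_e$ intervals. Each splits into at most $2h$ dyadic intervals. This gives a family $\mathcal I_e$ of at most $4hn_e$ dyadic intervals in which $e$ is idle. They contain the whole increase of $\tilde x_u$, so Cauchy–Schwarz gives

$$w_u^2\le4hn_e\sum_{I\in\mathcal I_e}(\Delta^I_u)^2 .$$

Multiply by $A_e/n_e$, sum over $e$, and apply (5):

$$\sum_{e=\langle u,v\rangle\in F}\frac{A_ew_u^2}{n_e}\le16h^2\lambda\rho. \tag{7}$$

**Step 5: summing over levels.** Write $x=x(T)$. If $\lambda/2<x_u\le\lambda$, then $w_u^2\ge x_u\lambda/2$. By (7), the arcs of $F$ with such tails contribute at most $32h^2\rho$ to $\sum_FA_ex_u/n_e$.

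The total residue on $F$ never increases, so each push moves at most $\rho$. Hence $x_u\le T\rho/A_{\min}$. Since $|F|\le T$, the arcs with $x_u\le\rho/(TA_{\max})$ contribute at most $\rho$ in total. The remaining values of $x_u$ are covered by $\lceil\log_2(WT^2)\rceil$ ranges of the form $(\lambda/2,\lambda]$.

Finally, $y_e\le r_e+A_ex_u$ and $\sum_er_e\le\rho$. This proves the first inequality. The second follows from Cauchy–Schwarz and $\sum_en_e=T$. ∎

### A.4 Proof of Corollary 1

The lower bound is Theorem 1 with $\rho=1$.

For the upper bound, let $Q^*$ attain $H=H(\varepsilon)$. The case $H=0$ is trivial. Otherwise run one round from zero with $\theta=0$ and $\tau=\delta^2/(18H)$. It makes at most $1/\tau$ pushes. If it ends with $Q_e<Q^*_e$, Lemma 2 gives $N_e\le\sqrt{2Q^*_e/\tau}$. Therefore

$$\min\{R_e,Q^*_e\}\le\min\{2\tau,Q^*_e\}+2\tau N_e\le3\sqrt{2\tau Q^*_e}.$$

By Lemma 1(b), the error is at most $\varepsilon+3\sqrt{2\tau H}=\varepsilon+\delta$. ∎

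### A.5 Proof of Theorem 2

Let $Q^*(0),\dots,Q^*(T)=Q^*$ be an optimal schedule. Let $Q^j$ be the algorithm's state after round $j$, and put

$$F_j=\{e:Q^j_e<Q^*_e\},\qquad\rho_j=\sum_{e\in F_j}R_e(Q^j).$$

Then $F_j\subseteq F_{j-1}$ and $|F_j|\le T$. We claim that

$$\rho_j\le20\Lambda T2^{-j}. \tag{8}$$

This holds for $j=0$. For $j\ge1$, put $\tau=2^{-j}$ and $y=(Q^*-Q^{j-1})_+$. By (2), the states $\max\{Q^{j-1},Q^*(t)\}$ form a schedule of at most $T$ pushes from $Q^{j-1}$ to $Q^{j-1}+y$. Its set of pushed arcs is $F_{j-1}$. Theorem 1 gives $\sum_e\sqrt{y_e}\le\sqrt{\Lambda T\rho_{j-1}}$.

Round $j$ sends less than $y_e$ along each $e\in F_j$, so $N_e\le\sqrt{2y_e/\tau}$ on these arcs. By Lemma 2 and induction,

$$\rho_j\le2\tau T+2\sqrt{2\tau\Lambda T\rho_{j-1}}\le(2+2\sqrt{80})\,\Lambda T\tau\le20\Lambda T\tau .$$

This proves (8).

By Lemma 1(b), $\mathrm{err}(Q^j)\le(1-\delta)\varepsilon+20\Lambda T2^{-j}$. So the algorithm stops by round $J=\lceil\log_2(20\Lambda T/(\delta\varepsilon))\rceil$. By Lemma 2, round $j$ makes at most $2^j\mathrm{err}(Q^j)$ pushes. The total is at most

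$$\sum_{j=1}^J(2^j\varepsilon+20\Lambda T)\le80\Lambda T/\delta+20\Lambda TJ,$$

which is the stated bound.

At the end of round $j$, every arc pushed so far holds residue at least $2^{-j}$. There are thus at most $2^j\mathrm{err}(Q^j)$ such arcs. The same sum therefore bounds the sizes of all rebuilt heaps, up to a constant factor. Each push needs $O(1)$ heap and dictionary operations, so the time is $O(B\log B)$. ∎

### A.6 Proof of Theorem 3

Let $Q^*(0),\dots,Q^*(T)=Q^*$ be a schedule with $R(Q^*)\le\theta$. Every state $Q$ of the algorithm satisfies

$$Q_e>0\ \Longrightarrow\ R_e(Q)\ge\theta_e\ge R_e(Q^*). \tag{9}$$

Hence $z=(Q-Q^*)_+$ satisfies $z\le Sz$, which forces $z=0$. So $Q\le Q^*$. This is the usual least action principle for sandpiles. By (2), an arc with $R_e(Q)>\theta_e$ must have $Q^*_e>Q_e$. Thus at most $T$ arcs ever exceed their thresholds.

**Each round can be replayed in $T$ pushes.** Suppose round $j$ goes from $Q^-$ to $Q^+$. Put $y=Q^+-Q^-$, and let $F$ be its support. The states

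$$Q'(t)=\max\{Q^-,\ Q^+-Q^*+Q^*(t)\}$$

go from $Q^-$ to $Q^+$, and each step raises at most one coordinate. We check that they are feasible. If $Q'_e(t)=Q^-_e$, this follows from (2). Otherwise $Q^+_e>0$. Since $R$ is affine, (2) and (9) then give

$$R_e(Q'(t))\ge R_e(Q^+)-R_e(Q^*)+R_e(Q^*(t))\ge0 .$$

**The replay involves little mass.** Here we use the slow growth of $c_j$, in the manner of the growing sink capacities used in flow-based expander trimming. Let $\xi_j=\sum_eX_e$ at the end of round $j$, so that $\xi_0\le1$.

The sum $\sum_e(R_e-c_{j-1}\theta_e)_+$ equals $\xi_{j-1}$ at the start of round $j$ and does not increase during it. Indeed, a push of size $p$ lowers its own term by $p$ and raises the others by at most $(1-\alpha)p$ in total. At the end, each $e\in F$ has $R_e\ge c_j\theta_e$. Since $c_j-c_{j-1}=1/(2j(j+1))$, we get $\sum_F\theta_e\le2j(j+1)\xi_{j-1}$. Therefore

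$$\sum_{e\in F}R_e(Q^-)\le\xi_{j-1}+\tfrac32\sum_{e\in F}\theta_e\le7j^2\xi_{j-1}.$$

**Counting pushes.** Put $\tau=2^{-j}$. Apply Theorem 1 to the replay and Lemma 2 to the round. Since at most $T$ arcs have positive excess,

$$\xi_j\le2\tau T+2\sqrt{2\tau}\sum_e\sqrt{y_e}\le2\tau T+2\sqrt{14j^2\tau\Lambda T\xi_{j-1}}.$$

As $2+2\sqrt{28\cdot120}<120$, induction gives $\xi_j\le120j^2\Lambda T2^{-j}$ for $j\ge1$. So round $j$ makes at most $120j^2\Lambda T$ pushes, and there are $O(\log(\Lambda T/\theta_{\min}))$ rounds. At the end, $R_e\le\frac32\theta_e+\frac12\theta_{\min}\le2\theta_e$.

The heaps contain at most $T$ arcs. Rebuilding them and computing $\xi_j$ once per round fits within the time bound. ∎

### A.7 Proof of Theorem 4

Let $K$ be a large multiple of $10^4$, and put $M=K/10^4$ and $\alpha=1/K$. The graph has the following edges:

- $\{s,h\}$ of weight $100$, and $\{z,z'\}$ of weight $K^3$;
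- unit edges $\{h,v_i\}$ and $\{v_i,z\}$ for $1\le i\le K$;
- a unit edge $\{s,t\}$, and unit edges $\{t,l_i\}$ for $1\le i\le M$.

**A short schedule.** Use full pushes. First push $\langle s,h\rangle$. Then, ten times, push all arcs $\langle h,v_i\rangle$ followed by all arcs leaving the $v_i$. Finally push the pair $\langle z,z'\rangle,\langle z',z\rangle$ a total of $5K$ times.

The token of Lemma 1(c) can fail in five ways. It can first choose $t$, choose $s$ from $h$, return to $h$ ten times, choose some $v_i$ from $z$, or survive the last $10K$ steps. The total probability is at most

$$1/101+O(1/K)+2^{-10}+O(1/K)+e^{-10}<1/50 .$$

**Weight-uniform runs.** In a feasible state put $x_v=q(v)/D_v$. Then $d(v)x_v\le\mathbf 1[v=s]+\sum_uA_{uv}x_u$. Summing over $s,h,t$ and all $l_i$ gives $\sum_i(x_h-x_{v_i})\le1$. Also $2x_{v_i}\le x_h+x_z$, and $x_z\le1/(\alpha K^3)$. Hence $x_h\le3/K$, so an arc $\langle h,v_i\rangle$ never has residue above $3/K$.

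The walk uses one of these arcs with probability greater than $1/2$, so the run must push one of them. By weight-uniformity, at some moment all unit arcs have residue at most $\beta=3/K$. At that moment $Q_{uv}\ge x_u-\beta$ on unit arcs, and $x_s\ge1/102$. It follows that $x_{l_i}\ge(1-\alpha)x_t-\beta$ and

$$\frac{M+1}{1-\alpha}\,x_t=Q_{st}+\sum_iQ_{l_it}\ge\frac1{102}-\beta+M\big((1-\alpha)x_t-2\beta\big).$$

We have $(M+1)/(1-\alpha)-M(1-\alpha)\le2$ and $(2M+1)\beta\le9\cdot10^{-4}$. Hence $x_t\ge0.004$, and $Q_{tl_i}\ge0.003$ for every $i$. By Theorem 1, the number $T$ of pushes so far satisfies $T\Lambda(T)\ge0.003M^2$. Thus $T=\Omega(K^2/\log^3K)$. ∎

### A.8 Proof of Theorem 5

We use the following result.

**Fact 1 [12].** *Assume the Unique Games Conjecture. For every small constant $\eta>0$, given a digraph with arc weights of total one, it is NP-hard to distinguish two cases: some vertex order has backward arcs of weight at most $\eta$, or every order has backward arcs of weight at least $1/2-\eta$.*

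**Normalization.** Suppose the instance has $n_0$ vertices. Round its weights down to multiples of $n_0^{-3}$ and renormalize. This changes the value of each order by $o(1)$.

Replace each vertex $v$ of total incident weight $w(v)$ by $\lceil n_0w(v)\rceil$ clones, and split each arc evenly among the pairs of clones. The minimum backward weight is unchanged. In one direction, keep the clones of a vertex adjacent. In the other, choose a random clone of each vertex.

So, for any constant $\eta>0$, we may assume a loopless instance on $n\ge4$ vertices with the following properties. Its arc weights $w_e\ge1/\mathrm{poly}(n)$ sum to one, and each vertex has incident weight at most $3/n$. In the YES case, some order has backward weight at most $\eta$. In the NO case, every order has backward weight at least $1/3$.

**The outer walk.** Start at a uniformly random vertex. From $v$, move to $v'$ with probability $nw_{vv'}/24$, and otherwise stop. Let $\ell$ be the number of vertex visits. The transition matrix has row and column sums at most $1/8$. Hence

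$$\Pr[\ell\ge t]\le8^{1-t},\qquad\Pr[\text{step }i\text{ uses }e,\ \ell\ge t]\le8^{2-t}w_e/24\quad(i<t). \tag{10}$$

The first step uses $e$ with probability exactly $w_e/24$.

**Gadgets.** A *gadget* is a digraph with transition probabilities, an entry and an exit, in which the walk from the entry reaches the exit almost surely. Its *route* is the arc sequence of this walk. There is no teleportation yet. A word over the arcs *carries* the route if the route is a subsequence of it.

- A gadget is *$b$-hard* if every word of length less than $b$ fails to carry the route with probability at least $1/2$.
- A gadget is *$(a,f)$-easy* if some word $\omega$ of length at most $a$ satisfies $\mathbb E\,2^Z\le1+f$. Here the *delay* $Z$ is the least $z\ge0$ such that $z+1$ repetitions of $\omega$ carry the route.

Repeating $\omega$ a total of $r$ times changes the delay to $\lfloor Z/r\rfloor$. For all integers $Z\ge0$ we have $2^{\lfloor Z/r\rfloor}-1\le2^{1-r}(2^Z-1)$. Therefore

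$$(a,f)\text{-easy}\ \Longrightarrow\ (ra,\,2^{1-r}f)\text{-easy}. \tag{11}$$

Given a gadget $G$, build $G'$ as follows. Take a copy $G_v$ for each vertex $v$, together with a new entry and a new exit. The new entry leads to the entry of each $G_v$ with probability $1/n$. The exit of $G_v$ leads to the entry of $G_{v'}$ with probability $nw_{vv'}/24$, and otherwise to the new exit. Thus the copies are visited according to the outer walk.

Let $\Gamma(G)$ consist of $K=10^6$ copies of $G'$ in series, with each exit identified with the next entry. Put $C=12K$.

**Lemma 3.** *In the YES case, if $G$ is $(a,f)$-easy and $\eta\le f\le1/C$, then $\Gamma(G)$ is $(nK(a+n+1),\,Cf)$-easy.*

*Proof.* List the vertices in the good order. For each $v$, write the arc from the new entry to $G_v$, then the word for $G_v$, then all arcs leaving the exit of $G_v$. This word for $G'$ has length at most $n(a+n+1)$.

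Each backward step of the outer walk costs one extra repetition, as does each unit of delay inside a copy. So the delay is at most $U+Z_1+\dots+Z_\ell$, where $U<\ell$ counts the backward steps. The $Z_i$ are independent copies of the delay of $G$, and they are independent of the outer walk. Since $(1+f)^\ell\le1+f2^\ell$, the delay $Z'$ of $G'$ satisfies

$$\mathbb E\,2^{Z'}\le\mathbb E\big[2^U(1+f)^\ell\big]\le1+f\,\mathbb E\,2^\ell+\mathbb E\big[4^\ell\,\mathbf 1[U>0]\big].$$

By (10), $\mathbb E\,2^\ell\le8/3$, and the last term is at most

$$\sum_{t\ge2}4^t(t-1)\,8^{2-t}\eta/24=8\eta/3 .$$

Hence $\mathbb E\,2^{Z'}\le1+6f$.

Concatenate the words of the $K$ copies of $G'$. The delay is at most the sum of $K$ independent delays, and $(1+6f)^K\le1+12Kf$ because $6Kf\le1/2$. ∎

**Lemma 4.** *In the NO case, if $G$ is $b$-hard, then $\Gamma(G)$ is $1.003\,nKb$-hard.*

*Proof.* Call the first $\min\{2,\ell\}$ vertices of the outer walk its *prefix*. We first show that any vertex word of length less than $1.005n$ fails to contain the prefix as a subsequence with probability at least $1/200$.

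This is clear if at least $n/200$ vertices are absent from the word. Otherwise fewer than $n/100$ vertices are repeated, and the arcs touching them have weight at most $0.03$. Order the vertices by first occurrence, with absent vertices last. The backward arcs with no repeated endpoint have weight at least $0.3$, and none of them is a subsequence. The first step uses one of them with probability at least $0.3/24>1/200$.

Now take a word of length less than $1.005\,nb$ for $G'$. For each $v$, mark every $\lceil b\rceil$-th letter that belongs to $G_v$. The marks spell a vertex word of length less than $1.005n$. Condition on an outer walk whose prefix is not a subsequence of this vertex word, and let a token follow the route as in Lemma 1(c).

When the token enters $G_v$, consider the next $\lceil b\rceil-1$ letters of that copy, or all remaining ones if there are fewer. With conditional probability at least $1/2$, they do not bring the token to the exit of $G_v$. In that event, it either never reaches that exit or is inside $G_v$ when a mark of $v$ is read. So with probability at least $1/4$, the token is either stuck for good or meets a mark in each visit of the prefix. The second outcome is excluded by the conditioning. Hence the word fails with probability at least $1/800$.

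Finally, take a word of length less than $1.003\,nKb$ for $\Gamma(G)$. At least $K/1000$ copies of $G'$ receive fewer than $1.005\,nb$ letters. Their routes are independent. The word therefore succeeds with probability at most $(1-1/800)^{1000}<1/2$. ∎

**Amplification.** Choose an absolute constant $k$ such that $r=1+\lceil k\log_2C\rceil$ satisfies $1.003^k\ge2r$. Set $\eta=C^{-k}$. A single arc is 1-hard and $(1,\eta)$-easy. Apply $\Gamma$ to it $kj$ times, and put $M=(nK)^{kj}$.

In the NO case, Lemma 4 shows that the result is $2^jr^jM$-hard.

In the YES case, $k$ applications of Lemma 3 raise $f$ from $\eta$ to $1$, and (11) then returns it to $\eta$. The quantity $a+2n$ grows by a factor of at most $nK$ in Lemma 3 and at most $r$ in (11). So the result is $((2n+1)r^jM,\eta)$-easy.

In both cases the number of arcs obeys the same recurrence as $a$ in Lemma 3, so it is at most $(2n+1)M$. It is also at least $M$. If the expected route length of $G$ is $\lambda\ge1$, that of $\Gamma(G)$ is at most $K(1+\frac87(\lambda+1))\le nK\lambda$. So the final expected route length is at most $M$.

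**The PPR instance.** Use the transition probabilities as weights and the entry as the source. Join the exit to one new node by a directed 2-cycle, and set $\alpha=1/(10M)$. The number of arcs satisfies $\log m=\Theta(j\log n)$. Also $W\le\mathrm{poly}(n)$ and $1/\alpha\le10m$.

In the YES case, repeat the easy word $O(\log(1/\varepsilon))$ times. Then alternate the two arcs of the cycle $O(\log(1/\varepsilon)/\alpha)$ times. By Markov's inequality for $2^Z$ and Lemma 1(c),

$$\mathrm{OPT}(\varepsilon)=O_\varepsilon(n\,r^jM)\le\mathrm{poly}(m).$$

In the NO case, the walk stops before reaching the exit with probability at most $\alpha M=1/10$. By Lemma 1(c), every schedule shorter than $2^jr^jM$ has error at least $1/2-1/10>1/3$.

Take $j=\lceil(\log n)^{2/\gamma}\rceil$. The construction takes quasi-polynomial time in $n$. Both $\log n$ and $(\log m)^{1-\gamma}$ are $o(j)$, so the gap $\Omega_\varepsilon(2^j/n)$ exceeds $2^{(\log m)^{1-\gamma}}$ for large $n$.

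Run the supposed scheduler with the polynomial time limit that applies to YES instances. It outputs a schedule shorter than $2^jr^jM$ in the YES case, and it cannot do so in the NO case. This decides the problem of Fact 1 in quasi-polynomial time, contradicting the assumptions. ∎
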